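\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\def\x{\mathbf{x}} \def\y{\mathbf{y}} \def\z{\mathbf{z}}
\def\u{\mathbf{u}} \def\v{\mathbf{v}} \def\w{\mathbf{w}}
\def\g{\mathbf{g}} \def\m{\mathbf{m}} \def\e{\mathbf{e}}
\def\p{\mathbf{p}} \def\P{\mathcal{P}} \def\R{\mathbb{R}}
\def\half{\tfrac12}
\def\regret{\mathrm{regret}}
\def\EVAR{\mathrm{EVAR}^s_T}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Regret Bound by Variation\\ for Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{yang} proved that, on $L$-smooth convex costs, their improved Follow the
Regularized Leader (FTRL) algorithm has regret at most $\max(L,\sqrt{\EVAR})$,
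where $\EVAR$ measures how the gradients change between trials. We give a short,
self-contained proof with the same algorithm, assumptions, step size and constant.
The idea is to write the accumulated gradient steps as two projection residuals
plus a remainder, and to maximize over each piece separately. This one step
replaces the be-the-leader lemma, the three-point inequality and the cancellation
between them in the usual analysis. It also gives the companion theorem for the
prox method.
\end{abstract}

\section{Introduction}

In online convex optimization \citep{zinkevich}, a learner picks points
$\x_1,\dots,\x_T$ from a compact convex set $\P\subseteq\R^d$. The convex cost
$c_t$ of trial $t$ is revealed only after $\x_t$ has been picked, and the learner
is judged by
\[
\regret=\sum_{t=1}^T c_t(\x_t)-\min_{\u\in\P}\sum_{t=1}^T c_t(\u).
\]
With bounded gradients, the worst-case regret is of order $\sqrt T$. For linear
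costs, \citet{hazan} replaced $T$ by the total squared deviation of the cost
vectors from their mean. For smooth convex costs, \citet{yang} and \citet{chiang}
replaced it by the sum of the squared changes of the gradient between consecutive
trials. Their algorithms are now called optimistic, because they act on a guess of
the next gradient \citep{rakhlin}. Recent work obtains variation bounds in harder
settings by reduction \citep{zhao,yu}. These reductions take an optimistic regret
bound as input and hold up to constants. Our aim is to prove the original theorem
of Yang et al.\ exactly and from first principles. We begin with the existing
arguments, to show which of their steps can be dropped.

\subsection{Existing Proofs}\label{sec:old}

Let $\|\cdot\|$ be the Euclidean norm and $\Pi$ the projection onto $\P$. Let
$\g_t$ be the gradient used at trial $t$ and $\m_t$ its guess, both multiplied by
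the step size. The improved FTRL algorithm is
\begin{equation}\label{eq:alg}
\x_t=\Pi(\z_{t-1}-\m_t),\qquad \z_t=\Pi(\w_t),\qquad \w_t=-(\g_1+\dots+\g_t),
\end{equation}
which has the form of dual extrapolation \citep{nesterov}. Yang et al.\ analyze it
by induction on the minimum of a regularized model of the costs. Their inductive
step applies strong convexity at $\z_{t-1}$, applies it again at $\x_t$, and then
solves a third minimization problem.

The shortest route that we know from later work starts from the decomposition used
by \citet{rakhlin},
\[
\g_t^\top(\x_t-\u)=\g_t^\top(\z_t-\u)+\m_t^\top(\x_t-\z_t)+(\g_t-\m_t)^\top(\x_t-\z_t),
\]
and proves one estimate for each term:
\begin{align}
\textstyle\sum_t\g_t^\top(\z_t-\u)
 &\le\half\|\u\|^2-\half\textstyle\sum_t\|\z_t-\z_{t-1}\|^2,\label{eq:a}\\
\m_t^\top(\x_t-\z_t)
 &\le\half\|\z_t-\z_{t-1}\|^2-\half\|\z_t-\x_t\|^2-\half\|\x_t-\z_{t-1}\|^2,\label{eq:b}\\
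(\g_t-\m_t)^\top(\x_t-\z_t)
 &\le\half\|\g_t-\m_t\|^2+\half\|\z_t-\x_t\|^2.\label{eq:c}
\end{align}
These are a strengthened be-the-leader lemma (the forward regret bound of
\citealp{joulani}), the three-point inequality, and Young's inequality. The
closest published analyses are those of dual extrapolation by
\citet[Appendix~D.2]{cohen} and of optimistic dual averaging by
\citet[Lemma~1]{hsieh}.

\subsection{A Proof by Splitting}

The distances $\|\z_t-\z_{t-1}\|$ and $\|\z_t-\x_t\|$ in
\eqref{eq:a}--\eqref{eq:c} are introduced only to be cancelled. We avoid them by
decomposing the vector $\w_t$ instead of the regret:
\[
\w_t=(\w_{t-1}-\z_{t-1})+(\z_{t-1}-\m_t-\x_t)+(\x_t+\m_t-\g_t).
\]
The first two pieces are residuals of projections that the algorithm has already
computed. We therefore know where they are maximized, as linear functions on $\P$.
The regularizer absorbs the third piece. In this way the three estimates
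\eqref{eq:a}--\eqref{eq:c}, each with its own derivation, give way to one termwise
bound and one expansion, in which neither $\z_t$ nor $\u$ appears.

Our contribution is this derivation, which we have not seen elsewhere. Its
ingredients are old. Like the proofs above, it rests on the optimality of two
projections and the nonnegativity of a square. Its potential is the convex
conjugate of the regularizer, a standard choice \citep{nesterov,abernethy}. This
function is also the envelope, in the sense of \citet{moreau}, of the support
function of $\P$, and up to sign, scale and additive terms it is the minimum
tracked by Yang et al. The inequality of Lemma~\ref{lem:split} is implicit in
their inductive step and in \citet[Lemma~1]{hsieh}. Finally, a common analysis of
dual extrapolation and mirror prox was given by \citet{juditsky}. No result of
these papers is assumed below.

Section~\ref{sec:main} states the two algorithms and proves their bounds, and
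Section~\ref{sec:conc} concludes. Appendix~A carries the splitting over to general
norms.

\section{Algorithms and Main Results}\label{sec:main}

We keep the assumptions of \citet{yang}. The set $\P$ is closed and convex,
contains $\mathbf 0$, and lies in the unit ball. Each $c_t$ is convex, and
$\nabla c_t$ is $L$-Lipschitz on $\P$ for some $L>0$. With $c_0=0$ and
$\z_0=\mathbf 0$, the extended sequential variation of a run is
\[
\EVAR=\sum_{t=1}^{T}\|\nabla c_t(\z_{t-1})-\nabla c_{t-1}(\z_{t-1})\|^2 .
\]

We use two textbook facts. First, if $\p=\Pi(\v)$, then
\begin{equation}\label{eq:proj}
(\v-\p)^\top\y\le(\v-\p)^\top\p\qquad\text{for all }\y\in\P,
\end{equation}
because $s\mapsto\|\p+s(\y-\p)-\v\|^2$ has a nonnegative derivative at $s=0$.
Second,
\begin{equation}\label{eq:smooth}
c_t(\x)-c_t(\u)\le\nabla c_t(\z)^\top(\x-\u)+\tfrac L2\|\x-\z\|^2
\qquad\text{for all }\x,\z,\u\in\P .
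\end{equation}
Indeed, integrating the gradient from $\z$ to $\x$ gives
$c_t(\x)-c_t(\z)\le\nabla c_t(\z)^\top(\x-\z)+\frac L2\|\x-\z\|^2$, and convexity
gives $c_t(\z)-c_t(\u)\le\nabla c_t(\z)^\top(\z-\u)$.

\subsection{The Improved FTRL Algorithm}

\begin{algorithm}[ht]
\caption{Improved FTRL \citep[Algorithm~2]{yang}}\label{alg:ftrl}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\eta\in(0,1]$. Set $\z_0=\mathbf 0$ and $c_0=0$.
\FOR{$t=1,\dots,T$}
\STATE Play $\x_t=\argmin_{\x\in\P}\big\{\x^\top\nabla c_{t-1}(\z_{t-1})
       +\frac{L}{2\eta}\|\x-\z_{t-1}\|^2\big\}$ and observe $c_t$.
\STATE Set $\z_t=\argmin_{\x\in\P}\big\{\sum_{\tau=1}^t\x^\top\nabla c_\tau(\z_{\tau-1})
       +\frac{L}{2\eta}\|\x\|^2\big\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Completing the squares shows that Algorithm~\ref{alg:ftrl} is the recursion
\eqref{eq:alg}, with $\w_0=\mathbf 0$ and
\[
\gamma=\eta/L,\qquad \g_t=\gamma\nabla c_t(\z_{t-1}),\qquad
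\m_t=\gamma\nabla c_{t-1}(\z_{t-1}).
\]

\begin{theorem}[{\citealp[Theorem~1]{yang}}]\label{thm:ftrl}
For every $\eta\in(0,1]$, Algorithm~\ref{alg:ftrl} satisfies
\begin{equation}\label{eq:main}
\regret\le\frac{L}{2\eta}+\frac{\eta}{2L}\EVAR .
\end{equation}
In particular, if $\eta=\min\{1,L/\sqrt{\EVAR}\}$, then
$\regret\le\max\big(L,\sqrt{\EVAR}\big)$.
\end{theorem}

\noindent\textbf{Remark:} We read $L/0$ as $+\infty$. The variation depends on the
run, and hence on $\eta$. Since \eqref{eq:main} holds for every $\eta\in(0,1]$,
any upper bound on $\EVAR$ known in advance can take its place in both the step
size and the conclusion. The constant cannot be lowered: for $T=1$, $\P=[-1,1]$
and $c_1(x)=Lx$, the regret is $L=\sqrt{\EVAR}$.

\medskip
The proof rests on one lemma about the potential
\[
H(\w)=\max_{\y\in\P}\big\{\w^\top\y-\half\|\y\|^2\big\}.
\]

\begin{lemma}\label{lem:split}
Let $\w,\g,\m\in\R^d$, $\z=\Pi(\w)$ and $\x=\Pi(\z-\m)$. Then
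\[
\g^\top\x+\half\|\x-\z\|^2\le H(\w)-H(\w-\g)+\half\|\g-\m\|^2 .
\]
\end{lemma}

\begin{proof}
Put $\e=\g-\m$. For every $\y\in\P$,
\begin{align*}
(\w-\g)^\top\y-\half\|\y\|^2
&=(\w-\z)^\top\y+(\z-\m-\x)^\top\y+\big[(\x-\e)^\top\y-\half\|\y\|^2\big]\\
&\le(\w-\z)^\top\z+(\z-\m-\x)^\top\x+\half\|\x-\e\|^2\\
&=\big[\w^\top\z-\half\|\z\|^2\big]-\g^\top\x-\half\|\x-\z\|^2+\half\|\e\|^2 .
\end{align*}
The inequality holds term by term, by \eqref{eq:proj} for the first two terms and
by $\|\x-\e-\y\|^2\ge0$ for the third. The last bracket is at most $H(\w)$,
because $\z\in\P$. Now maximize over $\y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ftrl}]
Fix $\u\in\P$. By \eqref{eq:smooth} with $\gamma L\le1$, and then
Lemma~\ref{lem:split} with $\w=\w_{t-1}$,
\begin{align*}
\gamma\big(c_t(\x_t)-c_t(\u)\big)
&\le\g_t^\top(\x_t-\u)+\half\|\x_t-\z_{t-1}\|^2\\
&\le H(\w_{t-1})-H(\w_t)-\g_t^\top\u+\half\|\g_t-\m_t\|^2 .
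\end{align*}
Sum over $t$. Since $H(\mathbf 0)=0$ and
$\w_T^\top\u-H(\w_T)\le\half\|\u\|^2\le\half$, we get
$\gamma\cdot\regret\le\half+\half\gamma^2\,\EVAR$, which is \eqref{eq:main}. For
the stated $\eta$ we have $L/\eta=M:=\max(L,\sqrt{\EVAR})$, so each term on the
right of \eqref{eq:main} is at most $M/2$.
\end{proof}

\subsection{The Prox Method}

The second algorithm of \citet[Algorithm~3]{yang} is an online version of the
method of \citet{nemirovski}. With $\gamma$ and $\m_t$ as above, it reads
\begin{equation}\label{eq:prox}
\x_t=\Pi(\z_{t-1}-\m_t),\qquad \z_t=\Pi(\z_{t-1}-\g_t),\qquad
\text{where now }\ \g_t=\gamma\nabla c_t(\x_t).
\end{equation}
Yang et al.\ derive the bound $2\max(L,\sqrt{\EVAR})$ from Nemirovski's
Lemma~3.1, which needs a separate proof. Lemma~\ref{lem:split} already suffices,
and with their step size it gives a slightly smaller constant.

\begin{theorem}\label{thm:prox}
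For every $\eta\in(0,1/\sqrt2\,]$, the method \eqref{eq:prox} satisfies
\[
\regret\le\frac{L}{2\eta}+\frac{\eta}{L}\EVAR .
\]
In particular, if $\eta=\half\min\{1,L/\sqrt{\EVAR}\}$, then
$\regret\le\frac32\max\big(L,\sqrt{\EVAR}\big)$.
\end{theorem}

\begin{proof}
Fix $\u\in\P$. Since $\z_{t-1}\in\P$, we have $\Pi(\z_{t-1})=\z_{t-1}$ and
$H(\z_{t-1})=\half\|\z_{t-1}\|^2$. Taking $\y=\z_t$ in the definition of $H$ and
using \eqref{eq:proj},
\[
H(\z_{t-1}-\g_t)\ge(\z_{t-1}-\g_t-\z_t)^\top\z_t+\half\|\z_t\|^2
\ge(\z_{t-1}-\g_t-\z_t)^\top\u+\half\|\z_t\|^2 .
\]
Lemma~\ref{lem:split} with $\w=\z_{t-1}$ therefore gives
\[
\g_t^\top(\x_t-\u)+\half\|\x_t-\z_{t-1}\|^2
\le\half\|\z_{t-1}-\u\|^2-\half\|\z_t-\u\|^2+\half\|\g_t-\m_t\|^2 .
\]
On the left, $\g_t^\top(\x_t-\u)\ge\gamma(c_t(\x_t)-c_t(\u))$ by convexity. On the
right, adding and subtracting $\gamma\nabla c_t(\z_{t-1})$ and using the Lipschitz
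condition gives
\[
\half\|\g_t-\m_t\|^2\le\eta^2\|\x_t-\z_{t-1}\|^2
+\gamma^2\|\nabla c_t(\z_{t-1})-\nabla c_{t-1}(\z_{t-1})\|^2 .
\]
As $\eta^2\le\half$, summing over $t$ yields
$\gamma\cdot\regret\le\half+\gamma^2\,\EVAR$, which is the first claim. For the
stated $\eta$ we have $L/\eta=2M$ with $M=\max(L,\sqrt{\EVAR})$, so the regret is
at most $M+M/2$.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:conc}

The regret bounds of \citet{yang} for improved FTRL and for the prox method both
follow from one three-line computation, which splits a vector into two projection
residuals and a remainder. We have considered only full information and a fixed
regularizer. We do not know whether the splitting also shortens the bandit
analysis in their appendix, or the proof of the logarithmic variation bound of
\citet{chiang}, where the regularizer changes with time.

\section*{Appendix A: Lemma~\ref{lem:split} for a General Norm}

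This appendix is not needed for the theorems above. It shows that the brevity of
the proof does not depend on Euclidean geometry. Let $\|\cdot\|$ now be any norm,
with dual norm $\|\cdot\|_*$. Let $\omega$ be differentiable on a neighborhood of
$\P$, and suppose that
\[
D(\y,\x):=\omega(\y)-\omega(\x)-\nabla\omega(\x)^\top(\y-\x)\ge\half\|\y-\x\|^2
\qquad\text{for all }\x,\y\in\P .
\]
Let $H(\w)$ and $\Pi(\w)$ be the maximum and the maximizer of
$\w^\top\y-\omega(\y)$ over $\y\in\P$. Put $\z=\Pi(\w)$,
$\x=\Pi(\nabla\omega(\z)-\m)$ and $\e=\g-\m$, and split
\[
\w-\g=\big(\w-\nabla\omega(\z)\big)+\big(\nabla\omega(\z)-\m-\nabla\omega(\x)\big)
+\big(\nabla\omega(\x)-\e\big).
\]
By first-order optimality, the first two pieces, as linear functions on $\P$, are
maximized at $\z$ and at $\x$. For the third piece, the bound
$\e^\top(\x-\y)-D(\y,\x)\le\half\|\e\|_*^2$ gives
\[
(\nabla\omega(\x)-\e)^\top\y-\omega(\y)
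\le(\nabla\omega(\x)-\e)^\top\x-\omega(\x)+\half\|\e\|_*^2 .
\]
Adding the three bounds and maximizing over $\y\in\P$, we obtain
\[
H(\w-\g)\le H(\w)-\g^\top\x-D(\x,\z)+\half\|\g-\m\|_*^2 .
\]

\end{document}
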